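# A Square-Root Law for Distributed Estimation with Lifetime Network Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a network want to estimate a common mean while hiding their signals and their links from an eavesdropper who hears every message. We determine, up to a factor $n^{o(1)}$, how well connected the network must be. If every set $S$ of at most half of the $n$ agents has at least $n^{o(1)}\sqrt{|S|}/\varepsilon$ outgoing links, then one privacy budget $\varepsilon$ covers the entire execution, and hiding the links has asymptotically no cost in accuracy. If only $c\sqrt{|S|}/\varepsilon$ outgoing links are guaranteed, every protocol can be held to the accuracy of a single neighborhood. More generally, one protocol, which knows nothing about the graph, gives every agent an effective sample size equal, up to logarithmic factors, to the size of the smallest set that violates the square-root law. This determines the minimax error exponent for power-law isoperimetric classes. Fast mixing is neither necessary nor sufficient.

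## 1 Introduction

An agent who passes on what she has heard reveals something about whom she listens to. Papachristou and Rahimian (2023) raised this concern for distributed estimation. They separated two goals of differential privacy (DP): *Signal DP* protects an agent's observations, and *Network DP* also protects her neighborhood. Signal DP is cheap, because a signal can be randomized once and then averaged freely. Links, however, are used again in every round. Their paper closes by noting that network information keeps leaking to an adversary who listens for a long time or to many agents. It suggests dividing the budget among the rounds and using fast-mixing weights.

This leaves open the basic question about Network DP. *On which networks can agents learn from the whole population while their links stay private for the whole execution?*

We show that the answer is isoperimetric. Privacy noise makes the combined reports of a set $S$ of agents fluctuate by about $\sqrt{|S|}/\varepsilon$. The set can hear the rest of the network if its boundary exceeds this fluctuation, and in general it cannot otherwise. The difficult direction is sufficiency. Information may have to travel for polynomially many hops, and no coordinator is available. The agents cannot even build a spanning tree, since that would reveal links.

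### 1.1 Main Results

**Notation.** We write $L=\ln n$. For disjoint sets of agents, $w(S,S')$ is the number of links between them, and $d(S)=w(S,[n]\setminus S)$. A *$K$-bottleneck* is a nonempty set with $d(S)<K\sqrt{|S|}$. The size of the smallest one is $N_K(G)$. The set of all agents is always a bottleneck, so $N_K(G)\le n$.

**Problem setup (see Section 2).** Each agent holds one signal and hears only her neighbors. The full transcript must be $\varepsilon$-DP with respect to any one signal and any one link. Our benchmark is $\bar z$, the average of the $n$ Laplace-randomized statistics. It has error of order $1/(\varepsilon\sqrt n)$, and it is the limit of consensus when the links are not protected.

**Theoretical contributions (Sections 3 and 4).**

> **Informal Theorem.** For some $K=n^{o(1)}/\varepsilon$, a single private protocol gives every agent of every graph $G$ an error of $O\big(L/(\varepsilon\sqrt{N_K(G)})\big)$. If the square-root law holds at all scales, the agents recover $\bar z$ up to a lower-order term. No such guarantee is possible with $K=c/\varepsilon$.

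**Table 1.** Best worst-case error for fixed $\varepsilon$.

| Guarantee for all sets of at most $n/2$ agents | Error | Result |
|---|---|---|
| $d(S)\ge L^2K\sqrt{\lvert S\rvert}$ | that of $\bar z$, plus $o(n^{-1/2})$ | Theorem 1 |
| $d(S)\ge n^a\lvert S\rvert^\alpha$, with $a>0$ and $a+\alpha<1/2$ | $n^{-a/(1-2\alpha)+o(1)}$ | Corollary 3 |
| $d(S)\ge c\sqrt{\lvert S\rvert}/\varepsilon$ | $\Omega(1/\log n)$ | Theorem 2 |

### 1.2 Related Work

**Private consensus and inference** mostly protect the agents' data (Huang et al., 2012; Nozari et al., 2017; Papachristou and Rahimian, 2024). We borrow geometrically decaying noise from this literature. Katewa et al. (2015) protect a topology by perturbing the reports sent to a central estimator. Li et al. (2026) use feedback to make a topology unidentifiable. We know of no earlier characterization of the networks that support accurate estimation with an edge-private transcript.

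**Local edge differential privacy** (Dhulipala et al., 2022) imposes the same requirement on the transcript as we do. There, all reports reach a curator and all the nodes, which would make our estimation problem trivial. Here the secret graph is the only means of communication.

**Topology-hiding computation** (Moran et al., 2015) is feasible on all graphs under computational assumptions (Akavia et al., 2017). Without such assumptions, feasibility depends on the graph class and on the corruptions (Banoun et al., 2024). Our adversary is computationally unbounded and sees all messages, and our guarantee is DP instead of simulation.

**Graph algorithms** supply several ideas. We ration measurements as Chang et al. (2018) ration energy in radio networks. We use a hierarchy of expanders (Goranci et al., 2021), random projections of diffusions (Khandekar et al., 2009), trimming (Saranurak and Wang, 2019), and an entropy bound on gradients (Benjamini et al., 2015). Aamand et al. (2025) compute private expander decompositions with a trusted curator. We prove the noisy, decentralized versions that we need.

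**Square-root barriers** are classical in locally private counting (Beimel et al., 2008; Chan et al., 2012), and our lower bound applies this barrier to a cut. The comparison of a boundary with the square root of a volume also recalls the argument of Imry and Ma (1975).

## 2 Privacy Protections for a Whole Execution

### 2.1 The Estimation Problem

Agent $v\in[n]$ observes a signal $s_v$. The signals are i.i.d., and the target is $m=\mathbb E\,\xi(s_v)$ for a known statistic $\xi$ with values in $[0,1]$. The motivating case is the sufficient statistic of an exponential family. Throughout, $0<\varepsilon\le1$ and

$$z_v=\xi(s_v)+\mathrm{Lap}(1/\varepsilon),\qquad \bar z=\frac1n\sum_v z_v .$$

### 2.2 The Information Exchange Model

The agents are the vertices of a simple undirected graph $G$. Agent $v$ knows $n$, $\varepsilon$, her index, her signal and her neighborhood $\mathcal N_v$. In each of finitely many synchronous rounds, she broadcasts a message to her neighbors. It may depend on what she knows and has heard, on private coins, and on public coins. At the end she computes an estimate $\hat m_v$, which she need not broadcast. The *transcript* consists of all messages and all public coins.

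### 2.3 Lifetime Network DP

**Definition.** Two inputs $(G,s)$ and $(G',s')$ are *adjacent* if they differ in one link or in one signal. A protocol has *lifetime $\varepsilon$-Network DP* if, for all adjacent inputs and all sets $R$ of transcripts,

$$\mathbb P_{G,s}[R]\le e^\varepsilon\,\mathbb P_{G',s'}[R].$$

The formal definition of Papachristou and Rahimian (2023) protects one release against a unit change in the signal and the neighboring estimates. Ours protects the links themselves, across all releases. In our protocol, an agent's lifetime messages are also $\varepsilon$-DP under an arbitrary replacement of everything that one neighbor tells her.

## 3 Estimation above the Square-Root Threshold

Agents use their links only through *measurements*, which are sums of bounded terms over a neighborhood plus Laplace noise. A *cluster* is a set of agents that can act as one agent. It can *listen*, that is, sum a bounded function over its outgoing links with noise $n^{o(1)}\sqrt{|C|}/\varepsilon$. Each cluster $C$ has a weight $M_C\ge d(C)$.

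The protocol enlarges clusters until they can no longer hear their own boundaries. Its parameters are

$$r=e^{L^{2/5}},\qquad b=e^{L^{4/5}},\qquad k=\lceil3L^{1/5}\rceil,\qquad \ell=\lceil10L^{3/5}\rceil,$$

and a threshold $\kappa=n^{o(1)}/\varepsilon$ specified in Appendix A.1. The lemmas it cites are in Appendix A.

> **Algorithm 1: Estimation with Lifetime Network DP**
>
> Initially each agent is an active cluster of weight $n$. Run $\ell$ levels, each consisting of a descent and an ascent. Then run the estimation step.
>
> **Descent.** Put all active clusters in one class. For $h=1,\dots,k$, split every class into expanding groups (Lemma 7). Each group computes an estimate $\widehat M$ of its total weight (Lemma 4).
>
> - If all members have weight below $\widehat M/b$, merge the whole group by averaging (Lemma 4).
> - Otherwise, merge the members of weight at least $\widehat M/b^2$ by sweeping (Lemma 5). The other members form a class for depth $h+1$.
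>
> The merged cluster is a *node* of depth $h$. It is an *ancestor* of all nodes later formed from the rest of its group.
>
> **Ascent.** For $h=k,\dots,1$, let $O$ be the set of agents that have already finished. Each node $Y$ of depth $h$ computes estimates $\hat s$ of $|Y|$ and $\hat d$ of $d(Y)$.
>
> - If $\hat d<3\kappa\sqrt{\hat s}$, then $Y$ finishes as a *source*.
> - Otherwise it sets $M_Y\leftarrow\hat d+2M_Y/r$, and measures its number of links to $O$ and to each ancestor. If some result is at least $M_Y/(3k)$, it picks one such target. It *joins* that ancestor or, if the target is $O$, finishes as a *follower*.
> - If there is no such target, $Y$ *waits*, and is active in the next level.
>
> Every node of depth below $h$ then merges, by averaging, with the nodes that joined it.
>
> **Estimation.** Each source averages its members' values $z_v$. The followers, in order of finishing, read an estimate from the agents that finished before them.

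**Theorem 1 (Estimation with lifetime Network DP).** *For all large $n$ and all $\varepsilon\in(0,1]$, there is*

$$K=\varepsilon^{-1}\exp\!\big(O(L^{4/5}\ln L)\big)$$

*such that the following hold for Algorithm 1.*

1. *It has lifetime $\varepsilon$-Network DP and takes $n^{O(\log n)}$ rounds.*
2. *On every graph $G$, with probability at least $1-n^{-2}$,*
$$\max_v|\hat m_v-m|=O\!\left(\frac{L}{\varepsilon\sqrt{N_K(G)}}\right).$$
3. *If $d(S)\ge L^2K\sqrt{|S|}$ whenever $|S|\le n/2$, then with the same probability*
$$\max_v|\hat m_v-\bar z|=O\!\left(\frac1{L\,\varepsilon\sqrt n}\right).$$

The standard deviation of $\bar z$ is at least $1/(\varepsilon\sqrt n)$. In part 3, the cost of hiding the links is therefore a vanishing fraction of the error already present under Signal DP.

*Proof Sketch.* Privacy follows from a cap of $n^{o(1)}$ measurements per agent. Each level reduces the expected total weight by a factor $\sqrt r$, so eventually every agent finishes.

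The obstacle is that the cost of listening multiplies from one level to the next. Merging by averaging costs a power of $r$, and paying it at every level would cost a power of $n$. We pay it only when the weight grows by the much larger factor $b$. Otherwise a group has few heavy members. Their reports can be added exactly, digit by digit, at polylogarithmic cost. Light members are absorbed during the ascent, also at polylogarithmic cost. The expanding groups are found by replaying a noisy diffusion and then trimming. Appendices A.1–A.7 give the proof. ∎

## 4 Limits of Estimation at the Threshold

**Theorem 2 (Square-root boundaries can be useless).** *There are constants $c,c'>0$ with the following property. Let $q$ be an integer with $c'L^2/\varepsilon^2\le q\le n/2$. There is a distribution on graphs, each with degrees in $[q-1,2q]$ and with*

$$d(S)\ \ge\ \frac c\varepsilon\max\Big\{\sqrt q,\frac{|S|}{\sqrt q}\Big\}\ \ge\ \frac c\varepsilon\sqrt{|S|}\qquad(0<|S|\le n/2),\tag{1}$$

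*such that, for every protocol with lifetime $\varepsilon$-Network DP and every agent $v$, some Bernoulli signal distribution gives*

$$\mathbb P\Big[\,|\hat m_v-m|\ge\frac1{120\,\varepsilon\sqrt q}\Big]\ge\frac25 .$$

*Proof Sketch.* Take cliques of about $q$ agents and connect them along an expander. Use about $\sqrt q/\varepsilon$ links per clique, with random endpoints. A second-moment calculation shows that deleting all links that leave one clique barely changes the law of the transcript, however many rounds are used. The members of that clique therefore learn essentially only from its own signals. See Appendix A.8. ∎

**Corollary 3 (Minimax exponents).** *Fix $\varepsilon$, $a\in(0,1)$ and $\alpha\in[0,1]$. Consider the graphs with $d(S)\ge n^a|S|^\alpha$ for $0<|S|\le n/2$. Under lifetime $\varepsilon$-Network DP, the minimax value of $\max_v\mathbb E|\hat m_v-m|$ over these graphs and all signal distributions is $n^{-e+o(1)}$, where*

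$$e=\begin{cases}a/(1-2\alpha),&a+\alpha<1/2,\\[2pt] 1/2,&a+\alpha\ge1/2.\end{cases}$$

**Tightness of analysis.** Theorems 1 and 2 agree on the exponent $1/2$ and on the factor $1/\varepsilon$. They differ by the factor $\exp(O(L^{4/5}\ln L))$.

**A note about mixing times.** Fix $\varepsilon$, and let $q=n^{o(1)}$ be a large multiple of $L^2K$. The graphs of Theorem 2 have conductance $\Omega(q^{-3/2})$, so they mix in time $n^{o(1)}$. Yet no private protocol has error below $n^{-o(1)}$ on all of them.

In contrast, place $q$ agents at each site of a two-dimensional square torus, and link agents at equal or adjacent sites. The degrees are again of order $q$, and the mixing time is $n^{1-o(1)}$. This graph has $d(S)=\Omega(q\sqrt{|S|})$ (Appendix A.8), so its agents recover $\bar z$.

## 5 Discussion and Conclusion

**Results and insights.** Under lifetime Network DP, the worst-case effective sample size is the first scale at which a set's boundary drops below its own privacy noise. Distance and mixing time cost at most a factor $n^{o(1)}$ in the required connectivity. Two-dimensional isoperimetry is the critical case.

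**Limitations and extensions.** The protocol establishes what is possible asymptotically. Its constants are impractical, its round count is quasi-polynomial, and it uses public coins. The lower bound concerns classes of graphs with secret links, so a special family may do better than its isoperimetry suggests. We do not know whether the factor $n^{o(1)}$ can be made polylogarithmic.

# Supplementary Material

## A Proofs

### A.1 Parameters, Measurements and Privacy

For a large absolute constant $c_0$, set

$$\Lambda=e^{c_0L^{4/5}\ln L},\quad\delta=\Lambda^{-1},\quad\sigma=2\Lambda^8/\varepsilon,\quad\kappa=\sigma\Lambda^4,\quad K=5\kappa,\quad\tau=e^{-L^2}.$$

For large $n$, each of $L,\,2^k,\,r,\,b,\,\Lambda,\,n$ exceeds any fixed power of its predecessor. We use this throughout, and we round counts up. If $\kappa>n$, then $N_K(G)=1$, the hypothesis of part 3 cannot hold, and the output $1/2$ proves Theorem 1. So assume $\kappa\le n$.

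An agent's *record* consists of her index and the results of her measurements. She adds $z_v$ to it when the estimation step begins, and makes no other use of her signal. In every round she broadcasts her record. A *measurement* by $v$ is

$$\sum_{u\in\mathcal N_v}F(\text{record of }u)+\mathrm{Lap}(\sigma),$$

where $F$ is clipped to $[-1,1]$. Her own record and the public coins determine when she measures and which $F$ she uses. She may make several measurements in one round. She stops after $\Lambda^8$ measurements, or if an instruction is undefined.

Given the public coins, the density of the transcript is a product of Laplace densities. For a fixed transcript, changing a link shifts the centers of at most $2\Lambda^8$ of them, each by at most one. The density changes by a factor of at most $e^{2\Lambda^8/\sigma}=e^\varepsilon$. Changing a signal affects only the factor of $z_v$, again by at most $e^\varepsilon$. This proves privacy on all graphs.

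Replacing everything that one neighbor tells $v$ shifts at most $\Lambda^8$ of her centers, each by at most two. This proves the additional claim in Section 2.3.

We analyze accuracy without the cap, and show in A.6 that the cap is not reached.

### A.2 Clusters

A cluster $C$ has a label, a weight $M_C$, a *cost* $\Lambda_C\ge1$, and a listening procedure. A *call* specifies a function $F\in[-1,1]$ on the links leaving $C$, computed from the records of their endpoints. It also specifies a number $a_v$ at each member, which is zero unless we say otherwise. All members receive the same output

$$y_C=\sum_{v\in C}\lambda_C(v)\Big(a_v+\sum_{u\in\mathcal N_v\setminus C}F(v,u)\Big)+Z_C+e_C.\tag{2}$$

Here $Z_C$ is a linear combination of Laplace variables drawn by members of $C$ for this call alone. Its coefficients and the numbers $\lambda_C(v)$ are fixed when $C$ is created. They need not be known to the agents. We maintain the following invariants:

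- **(I1)** $|\lambda_C(v)-1|\le\Lambda_C/\Lambda^2$.
- **(I2)** $\operatorname{sd}Z_C\le2\sigma\Lambda_C\sqrt{|C|}$ and $|e_C|\le\tau\Lambda_C|C|$.
- **(I3)** $M_C\ge\max\{d(C),\kappa\sqrt{|C|}\}$.
- **(I4)** $\Lambda_C\le\Lambda$, and the current clusters have total weight at most $n^3$.

Formula (2) is required only for *admissible* calls. These satisfy $|\sum_{v\in D}\lambda_D(v)a_v|\le\kappa\sqrt{|D|}$ for $D=C$ and for every cluster $D$ from which $C$ was recursively assembled. A singleton listens by adding $a_v$ to one measurement, and has cost one.

**Hosts.** A merged cluster $C$ is operated by older clusters, its *hosts*. These are its *parts*, whose union is $C$, and possibly some *relays* outside $C$. A merge has *multiplier* $\mu$ if one call of $C$ takes at most $\mu$ calls of each host, and (I1)–(I2) hold with $\Lambda_C=\mu\max_D\Lambda_D$, the maximum being over hosts.

Every decision of a cluster is a function of its data at creation, its outputs and the public coins. In both merging constructions, every host learns that data and every output of $C$ through its own calls. So every host can simulate $C$, and knows when $C$ needs it.

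By induction, an agent's record determines the state of each cluster she helps to operate. In particular, $F$ may depend on the labels and values of the clusters at both ends of a link. Simultaneous calls run separately.

**Exceptional events.** A linear combination $Z$ of independent centered Laplace variables is log-concave. If $\operatorname{sd}Z=s>0$, its density is at most $1/s$, and

$$\mathbb P[|Z|\ge s/4]\ge\tfrac12,\qquad\mathbb P[|Z|>xs]\le e^{1-x}\tag{3}$$

(Lovász and Vempala, 2007, Lemmas 5.5 and 5.7).

We call a quantity *negligible* if it is $e^{-\Omega(L^2)}$. We will exclude $n^{O(1)}$ events of negligible probability, beginning with the events $|Z_C|>L^2\operatorname{sd}Z_C$. The analysis stops at the first such event. This changes expected cut sizes and weights negligibly, since they are polynomially bounded.

The invariants give $\operatorname{sd}Z_C\le2\Lambda^{-3}M_C$. Rescaling a call therefore gives, for any known $A$,

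$$|F|\le A\quad\Longrightarrow\quad C\text{ can compute }\sum_{\text{links leaving }C}F\ \text{ with error at most }2\delta AM_C.\tag{4}$$

**Diffusion.** A *class* or *group* $\mathcal S$ is a set of disjoint clusters sharing a label, with total weight $M(\mathcal S)$. Define

$$(\Delta x)_D=\sum_{D'\in\mathcal S\setminus\{D\}}w(D,D')(x_D-x_{D'}),\qquad(Px)_D=x_D-\frac{(\Delta x)_D}{4M_D}.$$

The stochastic matrix $P$ is reversible for $\pi_D=M_D/M(\mathcal S)$, and its diagonal is at least $3/4$. The group has *gap* $\gamma$ if, for all $x$,

$$\sum_{\{D,D'\}}w(D,D')(x_D-x_{D'})^2\ge\gamma\min_c\sum_DM_D(x_D-c)^2 .$$

By Cheeger's inequality, this holds with $\gamma=\phi^2/2$ if $w(\mathcal Y,\mathcal S\setminus\mathcal Y)\ge\phi M(\mathcal Y)$ whenever $M(\mathcal Y)\le M(\mathcal S)/2$.

Suppose the values $x_D$ differ by at most $A$. One call per member, with $F=(x_{D'}-x_D)/A$ on links inside the group, performs a *noisy step*

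$$x_D\leftarrow(\widetilde Px)_D+\frac{A(Z_D+e_D)}{4M_D}.\tag{5}$$

Here $\widetilde P$ is a fixed stochastic matrix. Its entries are within factors $1\pm\delta'$ of those of $P$, where $\delta'=\max_D\Lambda_D/\Lambda^2\in[\Lambda^{-2},\delta]$.

### A.3 Merging by Averaging

**Lemma 4.** *Let $\mathcal S$ have a known gap $\gamma\in[r^{-15},1]$, and let $T=20L/\gamma$.*

1. *Given inputs $x_D\in[-3,3]$, the members obtain a common number $\sum_Dp_Dx_D+Z$, up to negligible error, with $O(TL^2)$ calls each. The probability vector $p$ is fixed, and*
$$p_D=(1+O(T\delta'))\pi_D,\qquad\operatorname{Var}Z\le\frac{O(T)}{M(\mathcal S)^2}\sum_D\operatorname{Var}Z_D .$$
2. *With $\Lambda^5r^{O(1)}$ calls each, they obtain a common $\widehat M=(1+O(T\delta'))M(\mathcal S)$.*
3. *They can then merge with multiplier $O(L^3/\gamma)$ and weight $2\widehat M$.*

*Proof.* (1) Since $\min\pi\ge n^{-3}$, the entries of $P^T$ are $(1\pm n^{-2})\pi_{D'}$. Hence those of $\widetilde P^T$ are $(1+O(T\delta'))\pi_{D'}$. The stationary vector $p$ of $\widetilde P$ satisfies the same estimate. Also, $\widetilde P^T$ shrinks the oscillation $\max x-\min x$ by a factor of at least four.

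Run epochs $j=0,\dots,4L^2$, each consisting of $T$ noisy steps with $A=12\cdot2^{-j}$. Suppose epoch $j$ starts with oscillation at most $6\cdot2^{-j}$. Its noise adds at most $TA\delta$ to the oscillation. So all its steps are valid, and it ends with oscillation at most $3\cdot2^{-j}$.

The quantity $\sum_Dp_Dx_D$ changes only through the noise in (5). Summing the variances over steps and epochs gives the bound on $Z$. The terms $e_D$ contribute at most $O(T)\tau\sum_D\Lambda_D|D|/M(\mathcal S)$.

Finally, all members round to a grid of mesh $\tau/n^4$ with a public random shift. They disagree with negligible probability.

(2) By part 1, $\operatorname{sd}Z=O(\sqrt T\Lambda^{-3})\|p\|_2$, so we may assume $|Z|\le\Lambda^{-2}\|p\|_2$. For each power of two $H\in[1,2n^3]$, let

$$\varphi(H)=\sum_{D:\,M_D\le H}p_D^2 .$$

Give the members with $M_D\le H$ independent public random signs as inputs, and give the others zero. The output has second moment $\varphi(H)+\operatorname{Var}Z$. Except with negligible probability, it is $O(L^2\|p\|_2)$. By Hoeffding's inequality, $\Lambda^5$ repetitions estimate $\varphi(H)$ within $\Lambda^{-2}\|p\|_2^2$.

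Choose the smallest $H$ whose estimate is at least half the estimate for the largest $H$. Then

$$\varphi(H)\ge\|p\|_2^2/3,\qquad H\le2\max_DM_D\le4\|p\|_2M(\mathcal S).$$

Average the inputs $M_D\mathbf 1\{M_D\le H\}/H$ and multiply by $H$. The result is

$$(1+O(T\delta'))M(\mathcal S)\varphi(H)+O\big(\Lambda^{-2}\|p\|_2^2M(\mathcal S)\big).$$

Dividing by the estimate of $\varphi(H)$ gives $\widehat M$.

(3) Let $C$ be the union. To perform a call, each part $D$ makes the corresponding call with $F=0$ on links inside $C$. Admissibility and (I3) give $|y_D|\le3M_D$. The parts average $y_D/M_D$ and multiply by $\widehat M$. This yields (2) with

$$\lambda_C(v)=\lambda_D(v)\,p_D\widehat M/M_D=1+O(T\delta'),\qquad\operatorname{Var}Z_C\le O(T)\sum_D\operatorname{Var}Z_D,$$

and $|e_C|\le O(T)\tau\sum_D\Lambda_D|D|$. These bounds give the multiplier. Invariant (I3) follows from $2\widehat M\ge M(\mathcal S)$ and subadditivity. ∎

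### A.4 Merging by Sweeping

**Lemma 5.** *Let $\mathcal S$ have gap $r^{-15}$, and let $\widehat M$ be as above. The members can decide whether some member has weight at least $\widehat M/b$. If so, after $O(b^3)$ preparatory calls each, the members of weight at least $\widehat M/b^2$ can merge with multiplier $O(L^2)$, using the others as relays. The new weight is between the total weight of the parts and twice that total.*

*Proof.* Call a member a candidate if its weight is at least $\widehat M/b$. The $p$-average of the indicator of a set of candidates is either zero or at least $1/(2b)$. So Lemma 4 tests whether such a set is empty. Hash the labels to $L^2$ bits using public coins. Testing bit by bit then elects a candidate $\rho$ as the root.

*A schedule.* Let $g_D$ be one quarter of the expected time for the chain $P$ to reach $\rho$ from $D$. Then $g_\rho=0$, and $(\Delta g)_D=M_D$ for $D\ne\rho$. Each block of $T$ steps ends at $\rho$ with probability at least $1/(4b)$, so $g\le bT\le b^2/2$.

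Iterate $g\leftarrow Pg+1/4$ off the root, $b^3$ times, starting from zero. The truncation error is negligible. By (4), the accumulated measurement error is $O(\delta b^5)$. Rounding gives multiples $\hat g_D$ of $1/10$ with $|\hat g-g|\le1/10$, $\hat g\ge0$ and $\hat g_\rho=0$. Put

$$c(D,D')=w(D,D')(\hat g_D-\hat g_{D'})_+,\quad\mathrm{out}_D=\sum_{D'}c(D,D'),\quad\mathrm{in}_D=\sum_{D'}c(D',D).$$

Then $\mathrm{out}_\rho=0$, and for $D\neq\rho$,

$$\mathrm{out}_D-\mathrm{in}_D=(\Delta\hat g)_D\ge0.8M_D.\tag{6}$$

By (4), $D$ can measure any sum with coefficients $c$ and terms in $[-1,1]$ within $\zeta M_D$, where $\zeta=2\delta b^2$. It measures $\mathrm{out}_D$ once.

*Adding digits.* Suppose each part holds a digit in $\{-1,0,1\}$. Let $x_D$ be that digit times $\widehat M/(2b^2)$, and let $x_D=0$ at relays. Then $|x_D|\le M_D/2$.

In decreasing order of $\hat g$, each $D\ne\rho$ measures $\sum_{D'}c(D',D)f_{D'}$, adds $x_D$, and divides by its estimate of $\mathrm{out}_D$. It calls the result $f_D$. By (6) and induction, $|f_D|\le1$. Consequently

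$$\mathrm{out}_Df_D=x_D+\sum_{D'}c(D',D)f_{D'}\pm2\zeta M_D .$$

Summing over $D\ne\rho$ cancels all flows except those into the root. The root therefore measures $\sum_Dx_D$ within $2\zeta M(\mathcal S)<\widehat M/(4b^2)$. Rounding gives the exact sum of the digits. Each member has made one call.

*Broadcasting a sign.* In increasing order of $\hat g$, each $D\ne\rho$ measures the sum of $c(D,D')$ times the sign held by $D'$. The true value is $\pm\mathrm{out}_D$, so by (6) it recovers the root's sign. This again takes one call per member.

*Listening.* Each part obtains $y_D$ as in Lemma 4(3), and writes it to precision $\tau/n$ using $O(L^2)$ signed binary digits. The root adds these numbers digit by digit, and broadcasts the sum to all of $\mathcal S$.

The coefficients $\lambda$ are unchanged, $Z_C$ is the sum of the parts' noises, and the extra rounding error is at most $\tau$. The new weight is the sum of the parts' values $\lceil M_D\rceil$, computed in the same way. ∎

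### A.5 Decomposition into Expanding Groups

Write $\|f\|=\sum_DM_D|f_D|$ and $\|\nabla f\|=\sum_{\{D,D'\}}w(D,D')|f_D-f_{D'}|$.

**Lemma 6.** *On any class, $\bar P=t^{-1}\sum_{i<t}P^i$ satisfies $\|\nabla\bar Pf\|\le\sqrt{24L/t}\,\|f\|$.*

*Proof.* By splitting $f$ into positive and negative parts, assume $f\ge0$. Let $H(f)=\sum_DM_Df_D\ln f_D$. The inequality $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ gives

$$H(f)-H(Pf)\ge\sum_{D,D'}M_DP(D,D')\Big(\sqrt{f_{D'}}-\sqrt{(Pf)_D}\Big)^2\ge\frac14\sum_{\{D,D'\}}w(D,D')\Big(\sqrt{f_D}-\sqrt{f_{D'}}\Big)^2.$$

The second step uses $(x-y)^2\le2(x-z)^2+2(y-z)^2$ and $P(D,D)\ge3/4$. By Cauchy–Schwarz,

$$\|\nabla f\|^2\le8\|f\|\,\big(H(f)-H(Pf)\big).$$

Along $f,Pf,P^2f,\dots$ the norm is constant. Weights are at least one and total at most $n^3$, so $H$ falls by at most $3L\|f\|$ in all. Average over the iterates and apply Cauchy–Schwarz again. ∎

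**Lemma 7.** *With $r^{O(1)}$ calls per member, a class $\mathcal A_0$ can be split into labeled groups of gap $r^{-15}$. The expected number of links between different groups is at most $M(\mathcal A_0)/r$.*

*Proof.* Set

$$t=r^3,\quad J=3\log_2n,\quad I=L^2,\quad\psi=\frac1{2Jt},\quad\beta=\frac{\psi}{100(I+1)}.$$

We make $1/\beta$ passes. A pass splits each remaining class $\mathcal A$ into pieces $\mathcal U$, and trims each piece to a possibly empty group $\mathcal S$, which is accepted. The sets $\mathcal U\setminus\mathcal S$ are the classes of the next pass. Members left after the last pass become singleton groups.

**Step 1: Splitting.** We construct nested partitions $\Pi_0=\{\mathcal A\},\Pi_1,\dots,\Pi_J$ and random vectors $X^0,\dots,X^J$.

The coordinates of $X^0$ are independent Laplace variables of standard deviation $\delta$, taken from the public coins. To form $X^j$, run noisy steps with $A=1$ from $X^{j-1}$, separately inside each class of $\Pi_{j-1}$. Let $X^j$ be twice the average of iterates $0,\dots,t-1$.

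For the analysis, we define these vectors by (5) without the terms $e_D$. Given the partitions, they are linear in independent Laplace variables. The members can draw an independent copy of $X^j$ by replaying the whole computation with fresh noise.

To obtain $\Pi_j$, they draw $L^2$ copies. For each copy, $D$ appends $\lfloor16L^2X^j_D+U\rfloor$ to its class label, where $U$ is a fresh public uniform variable on $[0,1]$. By (3), a pair whose difference has standard deviation at least $1/(4L^2)$ is separated by each copy with probability at least $1/2$. Outside a negligible event, therefore,

$$\operatorname{sd}(X^j_D-X^j_{D'})\le\frac1{4L^2}\quad\text{whenever }D,D'\text{ share a class of }\Pi_j.\tag{7}$$

This also holds for $j=0$.

By (3) and (7), in every later replay these differences are at most $1/4$, except with negligible probability. The next $t$ steps add at most $2t\delta$ to them, so the choice $A=1$ is valid. Likewise, differences within a class of $\Pi_j$ have standard deviation at most $1/2$ during those steps. The omitted terms $e_D$ are amplified by at most $n^{O(1)}$, so they change a label with negligible probability.

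**Step 2: The pieces are well linked inside $\mathcal A$.** We claim that for $\mathcal U\in\Pi_J$ and $\mathcal Y\subseteq\mathcal U$,

$$w(\mathcal Y,\mathcal A\setminus\mathcal Y)\ge\psi\min\{M(\mathcal Y),M(\mathcal U\setminus\mathcal Y)\}.\tag{8}$$

Let $\bar P_j$ be the operator of Lemma 6, acting within the classes of $\Pi_j$. Let $R=\bar P_{J-1}\cdots\bar P_0$, and define $\widetilde R$ in the same way from $\widetilde P$.

The vector $X^J$ is $2^J\widetilde RX^0$ plus independent noise. By (7), any two rows of $\widetilde R$ indexed by $\mathcal U$ are within $2^{-J}/\delta$ in $\ell_2$. The corresponding rows of $R$ are then within $\sqrt n\,2^{-J}/\delta+2Jt\delta\le1/3$ in $\ell_1$.

So $R\mathbf 1_{\mathcal Y}$ is either at most $2/3$ throughout $\mathcal Y$ or at least $1/3$ throughout $\mathcal U$. It follows that

$$\tfrac13\min\{M(\mathcal Y),M(\mathcal U\setminus\mathcal Y)\}\le\|R\mathbf 1_{\mathcal Y}-\mathbf 1_{\mathcal Y}\|\le\tfrac12Jt\,w(\mathcal Y,\mathcal A\setminus\mathcal Y).$$

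For the last inequality, each exact step contracts $\|\cdot\|$ and moves $\mathbf 1_{\mathcal Y}$ by at most $w(\mathcal Y,\mathcal A\setminus\mathcal Y)/2$. This proves (8).

**Step 3: Splitting cuts few links.** Put $\Pi_{-1}=\Pi_0$, and define

$$V_j=\sum_{\mathcal U\in\Pi_{j-1}}\frac1{M(\mathcal U)}\sum_{D,D'\in\mathcal U}M_DM_{D'}\,\mathbb E|X^j_D-X^j_{D'}|,$$

where the expectation is over a fresh replay. Then $V_0\le2\delta M(\mathcal A)$.

Consider the potential $\sum_{\mathcal U}M(\mathcal U)\ln M(\mathcal U)$, summed over all classes and accepted groups. It never increases, and it falls by at most $3LM(\mathcal A_0)$ over all passes. Since $\ln(1/x)\ge1-x$, splitting $\mathcal U$ lowers it by at least

$$M(\mathcal U)^{-1}\sum_{D,D'\in\mathcal U}M_DM_{D'}\mathbf 1\{D,D'\text{ are separated}\}.$$

A pair in one class of $\Pi_{j-1}$ has $s=\operatorname{sd}(X_D^j-X_{D'}^j)\le1$. By (3), it is separated in $\Pi_j$ with probability at least $s/8$. Thus forming $\Pi_j$ lowers the potential by at least $V_j/8$ in conditional expectation. Summing over all passes, classes and $j\ge0$ gives

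$$\mathbb E\sum V_j\le25L\,M(\mathcal A_0).\tag{9}$$

A noisy step differs from an exact step by a term of standard deviation at most $2\delta$ in each coordinate. Hence $X^j-2\bar P_{j-1}X^{j-1}$ has standard deviation at most $4t\delta$ in each coordinate.

Subtract from $X^{j-1}$ its weighted mean on each class of $\Pi_{j-2}$. This changes no difference within a class of $\Pi_{j-1}$, and leaves a vector of expected norm at most $V_{j-1}$.

A link is cut by $\Pi_j$ with probability at most $16L^4\,\mathbb E|X^j_D-X^j_{D'}|$. By Lemma 6, the expected number of links newly cut is therefore at most

$$16L^4\Big(2\sqrt{24L/t}\;V_{j-1}+4t\delta M(\mathcal A)\Big).$$

By (9), the expected total $B$ cut by splitting, over all passes, is at most $M(\mathcal A_0)/(10r)$.

**Step 4: Trimming.** Fix a piece $\mathcal U$. Let $\mathcal S_0=\mathcal U$, and let $E_0$ be its set of links to $\mathcal A\setminus\mathcal U$. For $i=0,\dots,I-1$, solve on $\mathcal S_i$ the equation

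$$(\Delta f_i)_D+24\beta^2M_Df_i(D)=\beta E_i(D),\tag{10}$$

where $E_i(D)$ counts the links of $E_i$ at $D$. The solution satisfies $0\le f_i\le1/(24\beta)$ and $\|f_i\|=|E_i|/(24\beta)$.

It is the fixed point of $f\mapsto(P-6\beta^2)f+\beta E_i/(4M)$, which contracts the sup norm by the factor $1-6\beta^2$. By (4), $O(L/\beta^2)$ iterations compute it within $O(\delta/\beta^3)$. Let $\Phi_{i+1}=f_0+\dots+f_i$ and $\Phi_0=0$. The computed version $\widehat\Phi_{i+1}$ is within $\beta/4$ of $\Phi_{i+1}$.

Draw a fresh public threshold uniformly from $[i+\frac12,i+1]$. Let $\mathcal S_{i+1}$ consist of the members of $\mathcal S_i$ at which $\widehat\Phi_{i+1}$ is at most the threshold. Let $E_{i+1}$ consist of the newly cut links across which $\widehat\Phi_{i+1}$ changes by less than $2\beta$.

Since $\widehat\Phi_i\le i$ on $\mathcal S_i$, only members with $f_i>1/3$ can be removed. They have total weight at most $|E_i|/(8\beta)$. A given link enters $E_{i+1}$ with probability at most $4\beta$. So the conditional expectation of $|E_{i+1}|$ is at most $|E_i|/2$.

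Hence $E_I$ is empty except with negligible probability. With $\mathcal S=\mathcal S_I$, we also have

$$\mathbb E\sum_i|E_i|\le2|E_0|,\qquad\mathbb E\,M(\mathcal U\setminus\mathcal S)\le\frac{|E_0|}{4\beta}.\tag{11}$$

**Step 5: The trimmed group expands.** For $\mathcal Y\subseteq\mathcal S$, sum (10) over $D\in\mathcal Y$ and $i<I$. Move the terms of links to removed members to the right-hand side. Each link from $\mathcal Y$ to $\mathcal A\setminus\mathcal S$ then contributes at least $\beta/2$ to that side:

- A link of $E_0$ contributes $\beta$.
- A link to a member $D'$ removed at step $i$ contributes $\Phi_{i+1}(D')-\Phi_{i+1}(D)$. If the link is not in $E_{i+1}$, this is at least $3\beta/2$.
- If that link is in $E_{i+1}$, the difference is at least $-\beta/2$, and the link contributes a further $\beta$.

Therefore

$$\frac\beta2w(\mathcal Y,\mathcal A\setminus\mathcal S)\le24\beta^2\sum_{D\in\mathcal Y}M_D\Phi_I(D)+\sum_{D\in\mathcal Y,\,D'\in\mathcal S\setminus\mathcal Y}w(D,D')\big(\Phi_I(D)-\Phi_I(D')\big).\tag{12}$$

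Since $0\le\Phi_I\le I+1$ on $\mathcal S$,

$$w(\mathcal Y,\mathcal A\setminus\mathcal S)\le\frac\psi2M(\mathcal Y)+\frac{2(I+1)}\beta\,w(\mathcal Y,\mathcal S\setminus\mathcal Y).$$

If $M(\mathcal Y)\le M(\mathcal S)/2$, combining this with (8) gives

$$w(\mathcal Y,\mathcal S\setminus\mathcal Y)\ge\frac{\psi\beta}{6(I+1)}M(\mathcal Y)\ge r^{-7}M(\mathcal Y).$$

By Cheeger's inequality, $\mathcal S$ has gap $r^{-15}$.

**Step 6: The total cut.** Taking $\mathcal Y=\mathcal S$ in (12) gives $w(\mathcal S,\mathcal A\setminus\mathcal S)\le2\sum_i|E_i|$. Over all pieces and passes, the numbers $|E_0|$ have expected sum $2B$. By (11), trimming cuts at most $8B$ links in expectation.

Also by (11), the weights left unaccepted after the successive passes have expected sum at most $B/(2\beta)$. These weights are nonincreasing, so the last has expectation at most $B/2$. The expected total cut is at most $10B\le M(\mathcal A_0)/r$. ∎

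### A.6 Analysis of the Levels

**The descent terminates.** When a group passes members to the next depth, their weights are below $\widehat M/b^2$, while some member of the group has weight at least $\widehat M/b$. The maximum weight thus drops by a factor exceeding $b$. Since $b^k\ge n^3$, nothing remains after depth $k$.

**The ascent is valid.** A node $Y$ estimates its size as follows. Given an upper bound $s\ge|Y|$, initially $n$, the call with $F=0$ and $a_v=\kappa/(2\sqrt s)$ is admissible. It determines $|Y|$ within $2\delta s$. If the result is at most $s/4$, halve $s$ and repeat. Otherwise stop, with $\hat s=(1\pm10\delta)|Y|$.

The call with $F=1$ gives $\hat d=(1\pm\delta)d(Y)\pm\delta\kappa\sqrt{|Y|}$. Therefore

$$\text{every source is a }K\text{-bottleneck},\tag{13}$$

and every other node has $d(Y)\ge\kappa\sqrt{|Y|}$. Its new weight satisfies

$$d(Y)+M_Y^{\rm old}/r\le M_Y\le d(Y)+3M_Y^{\rm old}/r,\tag{14}$$

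so (I3) is preserved.

If $Y$ joins $X$, then $w(Y,X)\ge M_Y/(4k)$ by (4). Taking $c=x_X$ in the definition of the gap shows that $X$ and its joiners have gap $1/(4k)$. So Lemma 4 applies to them.

**Every agent finishes.** Let $W$ be the total active weight at the start of a level. Call a link *bad* if, after the descent, it connects distinct nodes neither of which is an ancestor of the other. By Lemma 7, the number $B'$ of bad links has expectation at most $kW/r$.

Agents move only to ancestors. So at step $h$ of the ascent, every link leaving a node of depth $h$ is bad, or leads to an ancestor, to $O$, or to a cluster that is already waiting.

Merging at most triples a total weight, and reweighting at most doubles it. The nodes therefore always have total weight at most $3\cdot6^kW$.

A node $Y$ has at most $k$ targets. If it waits, it has at most $M_Y/(2k)$ links to each. By (14),

$$M_Y\le2\big(\text{bad links at }Y+\text{links to waiting clusters}+3M_Y^{\rm old}/r\big).$$

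If the waiting clusters have total weight $W_*$ before this step, their total afterwards is at most $3W_*+4B'+18\cdot6^kW/r$. The active weight $W'$ of the next level thus satisfies

$$\mathbb E[W'\mid\text{earlier levels}]\le2^{O(k)}W/r\le W/\sqrt r .$$

Also, (14) gives $W'\le n^2+W/2$. Hence $W\le2n^2$ at every level, which proves the weight bound in (I4).

After $\ell$ levels, the expected active weight is at most $n^2r^{-\ell/2}\le n^{-3}$. Every weight is at least one. So all agents have finished, except with probability $n^{-3}$ plus a negligible term.

**Costs stay small.** A *chain* is a sequence of clusters, each hosting the next. It uses at most one descent merge and $k$ ascent merges per level. So it has at most $(k+1)\ell=O(L^{4/5})$ steps.

Sweeps and ascent merges have multipliers $L^{O(1)}$. Call the averaging merges of the descent *expensive*. Their multipliers are at most $r^{16}$.

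A new cluster is at least as heavy as each of its hosts. After an expensive merge, it is at least $b$ times as heavy. Each cluster is reweighted at most once, losing at most a factor $r$. A chain with $x$ expensive steps therefore satisfies

$$b^x\le n^3r^{(k+1)\ell},\qquad\text{so that}\qquad x=O(L^{2/5}).$$

The product of the multipliers along any chain is at most

$$L^{O(L^{4/5})}\,r^{O(L^{2/5})}=\exp\!\big(O(L^{4/5}\ln L)\big).$$

The implied constant does not depend on $c_0$. For large $c_0$ the product is at most $\Lambda$. For a new cluster, this argument uses only the invariants of older clusters, so it completes the induction for (I4).

Apart from calls made as a host, a cluster makes at most $\Lambda^6$ calls. This covers decompositions, weight estimates, preparations and the calls of A.7. Each cluster hosts at most $k+1$ others, so at most $(k+2)^{(k+1)\ell}\le\Lambda$ chains start at any agent. Each agent therefore makes at most $\Lambda^6\cdot\Lambda\cdot\Lambda=\Lambda^8$ measurements, as required.

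A call of a new cluster consists of at most $b^3$ consecutive batches of calls of its hosts. Pad all calls at each stage to a common duration. The whole schedule then takes $b^{O(k\ell)}\Lambda^{O(1)}=n^{O(\log n)}$ rounds. This proves part 1 of Theorem 1.

### A.7 The Estimation Step

The clusters were built without using the signals. Conditionally on the construction, the $z_v$ are therefore i.i.d. with mean $m$. By Bernstein's inequality, there is a constant $c_1$ such that, for any fixed vector $x$,

$$\Big|\sum_vx_v(z_v-m)\Big|\le c_1L\|x\|_2/(2\varepsilon)\quad\text{with probability at least }1-n^{-5}.\tag{15}$$

Assume this for $x=\lambda_D$, for each of the $n^{1+o(1)}$ clusters $D$.

**Sources.** For a source $C$, let $\bar z_C$ be the $\lambda_C$-weighted mean of its values. Put $\Gamma=2c_1L/(\varepsilon\sqrt{\hat s})$, so that $|\bar z_C-m|\le\Gamma$.

Starting from $m_0=1/2$, the source makes calls with $F=0$ and

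$$a_v=A_j(z_v-m_j),\qquad A_j=\frac{\kappa}{8\rho_j\sqrt{\hat s}},\qquad\rho_j=2^{-j}+\Gamma .$$

After each call it sets $m_{j+1}=m_j+y_C/(A_j\hat s)$.

Suppose $|m_j-m|\le3\rho_j$. Then every cluster $D$ from which $C$ was assembled satisfies

$$\Big|\sum_{v\in D}\lambda_D(v)(z_v-m_j)\Big|\le4\rho_j\sqrt{|D|\,\hat s},$$

so the call is admissible. By (2),

$$|m_{j+1}-\bar z_C|\le\tfrac1{10}|m_j-\bar z_C|+\delta\rho_j .$$

Induction gives $|m_j-\bar z_C|\le10^{-j}(1+\Gamma)+3\delta\rho_j$, which in turn gives $|m_j-m|\le3\rho_j$.

After $2\log_2n$ iterations, the source rounds to the grid $n^{-2}\mathbb Z$. Its estimate lies in $[-n^2,n^2]$ and is within $5\delta\Gamma$ of $\bar z_C$. By (13), $|C|\ge N_K(G)$, so its error is $O\big(L/(\varepsilon\sqrt{N_K(G)})\big)$.

**Followers.** A follower $Y$ has at least $M_Y/(4k)$ links to agents that finished before it. It runs a binary search on the same grid. To test a threshold $x$ between two grid points, it measures the sum of $\operatorname{sign}(\hat m_u-x)$ over those links.

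If all these estimates lie on one side of $x$, then (4) shows that the result has the correct sign. The search therefore ends between their minimum and their maximum. By induction, every agent's estimate lies between the smallest and largest source estimates. The total failure probability is below $n^{-2}$, which proves part 2.

**Full efficiency.** Assume the hypothesis of part 3. If $n/2<|S|\le(1-L^{-4})n$, applying it to the complement gives $d(S)\ge K\sqrt n$. So every bottleneck has more than $(1-L^{-4})n$ agents. Hence there is exactly one source $C$, and all agents adopt its estimate.

By (I1), $\bar z_C-\bar z=\sum_vx_v(z_v-m)$ with $\|x\|_2=O(L^{-2}/\sqrt n)$. One more application of (15) proves part 3, and completes the proof of Theorem 1. ∎

### A.8 Proofs for Section 4

**Lemma 8.** *Fix a protocol with lifetime $\varepsilon$-Network DP, an input, and an agent $v$. Consider $j$ modifications, each adding one link or overwriting one signal. Suppose they involve pairwise disjoint sets of agents. Apply each independently with probability $p$. Then the law of $\hat m_v$ changes in total variation by at most*

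$$p+\tfrac12\sqrt{e^{4jp^2\varepsilon^2}-1}.$$

*Proof.* At most one modification involves $v$. Discarding it costs at most $p$. The conditional law of $\hat m_v$ given the transcript depends on the input only through $(s_v,\mathcal N_v)$. So it suffices to compare transcripts under the remaining modifications.

Let $\mathbb P_{\mathcal I}$ be the law of the transcript when the set $\mathcal I$ of modifications is applied. Given the public coins, its likelihood is a product with one factor per agent. The factor of $u$ depends on the input only through $(s_u,\mathcal N_u)$. Since the modifications involve disjoint sets of agents,

$$\frac{d\mathbb P_{\mathcal I}}{d\mathbb P_\emptyset}=\prod_{i\in\mathcal I}(1+Y_i),\qquad1+Y_i=\frac{d\mathbb P_{\{i\}}}{d\mathbb P_\emptyset}.$$

Privacy makes these laws mutually absolutely continuous, and gives $|Y_i|\le e^\varepsilon-1\le2\varepsilon$. Every such product has mean one under $\mathbb P_\emptyset$. By inclusion–exclusion, $\mathbb E_\emptyset\prod_{i\in\mathcal I}Y_i=0$ for every nonempty $\mathcal I$.

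The mixture has likelihood ratio $\prod_i(1+pY_i)$, so

$$1+\chi^2=\mathbb E_\emptyset\prod_i(1+pY_i)^2\le\mathbb E_\emptyset\prod_i\big(1+4p^2\varepsilon^2+2pY_i\big)\le(1+4p^2\varepsilon^2)^j .$$

Total variation is at most $\frac12\sqrt{\chi^2}$. ∎

**Proof of Theorem 2.** Partition the agents into at least two cliques, with sizes in $[q,2q)$. On the set of cliques, fix an expander with constant edge expansion and maximum degree at most a constant $d_0$. Replace each of its edges by a bundle of $\lfloor q/d_0\rfloor$ candidate links, so that all candidates together form a matching.

Keep each candidate independently with probability $p=1/(30\varepsilon\sqrt q)$. For large $c'$, we have $p\le0.01$. By a Chernoff bound, with probability at least $0.99$ every bundle keeps at least half its expected number of links. Our distribution is this random graph conditioned on that event.

To verify (1), let $S'$ be the union of the cliques in which $S$ has a majority, and let $x=|S\triangle S'|$. At least $xq/2$ links inside cliques leave $S$.

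- If $x\ge|S|/2$, then $d(S)\ge q|S|/4$.
- Otherwise, both $S'$ and its complement have at least $|S|/2$ agents. Expansion gives $d(S')=\Omega(p\max\{q,|S|\})$. Moreover, $d(S)\ge d(S')-x+xq/2\ge d(S')$.

Both cases give (1).

Now let $v$ lie in the clique $Q$, and consider the Bernoulli means $m_0=1/2$ and $m_1=(1+p)/2$. We first use the unconditioned graph. For at most $2q$ modifications, the bound in Lemma 8 is below $0.06$.

Under either mean, condition on the signals and on all links that do not leave $Q$. By Lemma 8, deleting the links that leave $Q$ changes the law of $\hat m_v$ by at most $0.06$.

Once $Q$ is isolated, that law depends only on the signals in $Q$. Overwriting each of them by $1$ with probability $p$ turns the mean $m_0$ into $m_1$. This changes the law by at most another $0.06$.

Thus the laws of $\hat m_v$ under the two means are within $0.18$. After conditioning the graph, they are within $0.2$. The events $|\hat m_v-m_i|<p/4$ are disjoint, so the two error probabilities sum to at least $0.8$. ∎

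**Proof of Corollary 3.** Every $K$-bottleneck of size $s\le n/2$ satisfies $n^as^\alpha<K\sqrt s$. Hence $N_K(G)\ge n^{2e-o(1)}$. Theorem 1, with outputs projected onto $[0,1]$, gives the upper bound.

If $e=1/2$, the lower bound is the usual one for $n$ Bernoulli samples. Otherwise, apply Theorem 2 with $q$ a large constant multiple of $n^{2e}$. Then $c\sqrt q/\varepsilon\ge n^aq^\alpha$. By (1), $d(S)\ge n^a|S|^\alpha$ both for $|S|\le q$ and for $|S|\ge q$. The graphs therefore belong to the class, and the error is $\Omega(n^{-e})$. ∎

**The torus example.** Define $S'$ and $x$ as above, with sites in place of cliques. Then $d(S)\ge xq/2$, and so $d(S')\le d(S)+5qx\le11\,d(S)$. If $x\ge|S|/2$, then $d(S)\ge q|S|/4$. Otherwise, the edge-isoperimetric inequality of the square torus gives $d(S')=\Omega(q^2\sqrt{|S|/q})$. In both cases $d(S)=\Omega(q\sqrt{|S|})$. ∎
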